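# LIMITING BEHAVIOR OF THE NUMBER OF CRITICAL FILAMENTS IN NEAREST NEIGHBOR BUNDLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $(X_i,Y_i)$, $i\le n$, be i.i.d., where $X_i>0$ is the strength of a filament and $Y_i$ is a real concomitant. The strength of the bundle formed by the $k$ nearest neighbors of $y$ is a maximum, attained at one filament, which we call critical. We ask how many different filaments are critical for some $y$. Suppose that $Y$ has a smooth positive density on a compact interval, that the conditional law $G(\cdot|y)$ of $X$ is continuous with bounded sixth moment, and that $x(1-G(x|y))$ has a unique, smooth and nondegenerate maximum at $x^0(y)$. We prove a law of large numbers for the count whenever $\log n\ll k\ll n$. If $x^0$ is constant or $k\ll n^{3/4}\log^{3/2}n$, the count is asymptotic to $\frac{16\kappa}{9\pi}\frac nk\log^2k$, where $\kappa$ is a universal constant defined by a system of Brownian motions. For nonconstant $x^0$ and much larger $k$ it is asymptotic to an explicit multiple of $k^{1/3}$, and we determine the crossover. If a classical Daniels bundle satisfying the same conditions on strength is built up one filament at a time, the number of filaments that are ever critical is asymptotic to $\frac{8\kappa}{27\pi}\log^3n$.

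*Mathematics Subject Classification.* Primary 62E20, 60F05; secondary 62G20, 62N05, 60G50.

*Key words and phrases.* bundle strength; critical filament; nearest neighbors; cube root asymptotics; moving boundary; noise sensitivity.

## 1. INTRODUCTION

Consider a bundle of parallel filaments with strengths $X_j$, $j\in K$, whose surviving members share the load equally. Put $S_K(x)=\#\{j\in K:X_j\ge x\}$. The greatest load that the bundle can carry is

$$\max_{i\in K}X_iS_K(X_i).\tag{1.1}$$

We call the maximizing index $r(K)$ the *critical filament*. Under a rising load, its failure brings down the whole bundle.

Daniels (1945) proved that (1.1) is asymptotically normal. Extensions and refinements were given by Sen et al. (1973), Smith (1982) and Daniels (1989). The strength of the critical filament has cube root fluctuations, with the limit law of Chernoff (1964); see also Kim and Pollard (1990). Zhou and Sen (2011) attached a concomitant $Y_j$ to each filament and took $K$ to be the $k$ nearest neighbors of a point $y$. They studied the value of (1.1) as $y$ moves over a neighborhood of width $k/n$, and the underlying empirical process as $k$ varies. Portier (2021) gives a general theory of that process.

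A maximizing observation that depends on $y$ appears in the proofs of Zhou and Sen, but is not itself studied. We ask: *as $y$ or $k$ varies, how many different filaments are ever critical?*

The closest earlier count that we know is that of Groeneboom (1989, 2011). He considered the location of the maximum of one fixed Brownian path minus a moving parabola, found its rate of jumps, and deduced that the Grenander estimator has of order $n^{1/3}$ jumps. There the maximizer is monotone and never returns to an earlier value. In our problem the sample changes too, and the maximizer returns very often.

The following picture explains the answer. About $k^{2/3}$ filaments compete to be critical, and the winner has to beat rivals on about $\log k$ different scales. Replacing a fraction $\lambda^2$ of the bundle reverses the outcome on a given scale with probability of order $\lambda$. Hence a new critical filament appears once about $k/\log^2k$ filaments have been replaced. This is an instance of noise sensitivity in the sense of Benjamini et al. (1999). It competes with Groeneboom's mechanism, which acts through the motion of the population maximizer.

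Section 2 gives the conditions and the local limit law. Section 3 gives the laws of large numbers, and Section 4 contains the proofs. We treat only a scalar concomitant and the functional (1.1).

## 2. ASYMPTOTIC PROPERTIES OF THE CRITICAL FILAMENT

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d., and let $G(\cdot|y)$ be the conditional distribution function of $X$. Write $r_{nk}(y)$ for the critical filament among the $k$ observations whose $Y_i$ are nearest to $y$, breaking ties in distance to the left. Put $h(x,y)=x(1-G(x|y))$ and $\theta(y)=\sup_xh(x,y)$. We assume:

**[A1]** $Y$ takes values in a compact interval $\mathcal C$, on which its density $f$ is positive and continuously differentiable.

**[A2]** $X>0$, $G$ is jointly continuous, and $\sup_yE(X^6|Y=y)<\infty$.

**[A3]** Each $h(\cdot,y)$ has a unique maximizer $x^0(y)$. The function $G$ is $C^3$ near the graph of $x^0$, and $h_{xx}(x^0(y),y)<0$.

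*Remarks.* (1) Weibull laws with smoothly varying parameters satisfy [A2] and [A3].

(2) The critical filament is a.s. unique. The function $x^0$ is smooth, and the conditional density at $x^0(y)$ equals $\theta(y)/x^0(y)^2>0$. Derivatives of $h$ written without arguments are evaluated at $(x^0(y),y)$.

**2.1 Two Limiting Objects.** Let $B,B_1,B_2,\dots$ be independent two-sided standard Brownian motions, and put $w(J)=E\max_{s\in J}B(s)$. Let $\{\xi_j\}$ be an independent unit Poisson process on $(0,\infty)$. Define

$$A=\{s\in\mathcal R:\ \xi_j+B_j(s)>0\text{ for all }j\},\qquad \kappa=E\,|A|^{-1},$$

where $|A|$ is Lebesgue measure. For a finite set $F$ put

$$U(F)=\sum_{\emptyset\ne J\subset F}(-1)^{|J|+1}e^{-w(J)}.$$

For a compact interval $I$ of length $T$, put $U(I)=U(T)=\sup_{F\subset I}U(F)$.

**Proposition 1.** *$U$ is an increasing set function, and $U(F_m)\to U(I)$ if finite sets $F_m$ converge to $I$ in the Hausdorff metric. The function $U(T)$ is continuous, $U(0)=1$, and $\kappa T\le U(T)\le C(1+T)$. Moreover*

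$$\lim_{T\to\infty}U(T)/T=\kappa,\qquad \frac1{8\pi}\le\kappa\le\frac{e^2}{2\pi}.$$

The second object is classical. Let

$$\Xi(x,z)=P\{x+B(t)+t^2+2zt>0\text{ for all }t\ge0\},\qquad u(z)=\lim_{x\downarrow0}\Xi(x,z)/x.$$

We use the following facts from Chernoff (1964) and Groeneboom (1989); see Section 2 of Groeneboom (2011), where $u$ is called $u_2$. The limit exists and is positive, continuous and increasing. It grows linearly at $+\infty$ and decays faster than exponentially at $-\infty$. The function $\frac12u(z)u(-z)$ is a probability density, namely Chernoff's.

Let $\nu$ be the image of $\frac12du(v)\,du(v')$ under $l=-v-v'$, restricted to $l>0$. It is a finite measure with all moments, and for $a\ge0$

$$\rho(a):=\tfrac12\int u(z-a)u(-z)\,dz=\int(l-a)^+\nu(dl),\qquad\rho(0)=1.$$

Its mass is $\kappa_0=\frac12\int u(-z)\,du(z)$. By Parseval's formula and (2.2), (2.10) and Theorem 2.2(ii) of Groeneboom (2011), $\kappa_0$ is his jump rate $2.108\ldots$. We do not use this value.

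**2.2 Local Asymptotic Behavior.** The two mechanisms described in Section 1 operate at the rates

$$a_n(y)=\frac{16}{9\pi}f(y)\frac{n\log^2k}{k},\qquad b_n(y)=\Big|\frac{dx^0}{dy}\Big|\Big(\frac{k\,h_{xx}^2}{4\theta(y)}\Big)^{1/3}.$$

**Theorem 1.** *Assume [A1]–[A3], $k/\log n\to\infty$ and $k/n\to0$. Let $y_0$ be interior to $\mathcal C$. Let $\delta_n$ satisfy $n\delta_n/\log n\to\infty$, $\delta_na_n(y_0)\to\alpha<\infty$ and $\delta_nb_n(y_0)\to\beta<\infty$. Unless $x^0$ is constant, assume also $\delta_n=O(k^{-1/3})$. Then for every finite nonempty $J\subset[0,\infty)$,*

$$P\{r_{nk}(y_0+s\delta_n)\text{ is the same for all }s\in J\}\to e^{-\sqrt\alpha\,w(J)}\rho(\beta\operatorname{diam}J).$$

*Remarks.* (1) The critical filament thus varies on a scale shorter, by at least a factor $\log^2k$, than the scale $k/n$ of the bundle strength.

(2) Suppose $\beta=0<\alpha$. Two points at distance $s\delta_n$ then have different critical filaments with limiting probability $1-e^{-\sqrt{\alpha s/2\pi}}$. Since $\sqrt s/s\to\infty$ as $s\to0$, the expected number of *changes* of critical filament on $[y_0,y_0+\delta_n]$ tends to infinity. By Proposition 2 below, the expected number of *distinct* ones stays bounded. A few filaments keep taking turns.

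(3) The factor $e^{-w(J)}$ has the form of the probability that a set lies in one cell of a Poisson hyperplane or STIT tessellation (Nagel and Weiss (2005)). Counting random sets by their reciprocal size, as in $\kappa$, is an idea of Aldous (1989) and others.

## 3. LIMITING BEHAVIOR OF THE NUMBER OF CRITICAL FILAMENTS

Let $D_n=\#\{r_{nk}(y):y\in\mathcal C\}$. For $a\ge0$ define

$$\Gamma(a,b)=b\int U(al/b)\,\nu(dl)\quad(b>0),\qquad\Gamma(a,0)=\kappa a.$$

By Proposition 1 and dominated convergence, $\Gamma$ is continuous on $[0,\infty)^2$. It is homogeneous of degree one, $\Gamma(0,b)=\kappa_0b$, and $\Gamma(a,b)\ge\max(\kappa a,\kappa_0b)$. We write $D\simeq c_n$ when $E|D/c_n-1|\to0$. Our main result is the following.

**Theorem 2.** *Assume [A1]–[A3], $k/\log n\to\infty$ and $k/n\to0$. Then*

$$D_n\simeq\int_{\mathcal C}\Gamma(a_n(y),b_n(y))\,dy.$$

**Corollary 1.** *Assume the conditions of Theorem 2.*

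*(i) If $x^0$ is constant or $k=o(n^{3/4}\log^{3/2}n)$, then*

$$D_n\simeq\frac{16\kappa}{9\pi}\,\frac nk\log^2k.$$

*(ii) If $x^0$ is not constant and $k/(n^{3/4}\log^{3/2}n)\to\infty$, then*

$$D_n\simeq\kappa_0\,k^{1/3}\int_{\mathcal C}\Big|\frac{dx^0}{dy}\Big|\Big(\frac{h_{xx}^2}{4\theta(y)}\Big)^{1/3}dy.$$

The limit in (i) depends on neither $f$ nor $G$. For the choice $k\asymp n^{4/5}$ of Zhou and Sen, the count has order $n^{1/5}\log^2n$ when $x^0$ is constant, and order $n^{4/15}$ otherwise.

Next we fix the point and vary the number of neighbors.

**Theorem 3.** *Assume [A1]–[A3], and let $y_0$ be interior to $\mathcal C$. If $k_n\ge n^c$ for some $c>0$ and $k_n=o(n^{6/7})$, then*

$$\#\{r_{nk}(y_0):1\le k\le k_n\}\simeq\frac{8\kappa}{27\pi}\log^3k_n.$$

**Corollary 2.** *Let $X_1,X_2,\dots$ be i.i.d. with a distribution that satisfies [A2] and [A3] (with no dependence on $y$). Then*

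$$\#\{r(\{1,\dots,k\}):1\le k\le n\}\simeq\frac{8\kappa}{27\pi}\log^3n.$$

We do not know a closed form for $\kappa$.

## 4. PROOFS

Throughout, $L=\log k$, and $c,C$ are positive constants that may change from line to line.

**4.1 Preliminary Results.**

*Proof of Proposition 1.* Fix a compact interval $S$. Take a Poisson process of functions $\xi+B(\cdot)$ on $S$, with $\xi$ governed by Lebesgue measure on $\mathcal R$. Its intensity does not depend on the point at which $B$ is pinned. Keep only the functions that take both a positive and a nonpositive value on $S$. These have total mass $2w(S)$.

Let $A_S$ be the set where all kept functions are positive. It is relatively open, and $P(J\subset A_S)=e^{-w(S)-w(J)}$. Inclusion-exclusion gives

$$U(F)=e^{w(S)}P(A_S\cap F\ne\emptyset),\qquad F\subset S.$$

By openness the same formula holds for intervals. This proves monotonicity. By Brownian scaling, passing from $S=[0,1]$ to $[0,T]$ multiplies the finite intensity by $\sqrt T$. So $U(T)$ is continuous on $[0,\infty)$. Openness gives $\liminf U(F_m)\ge U(I)$, and continuity applied to the convex hulls of the $F_m$ gives $\limsup U(F_m)\le U(I)$.

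The event $s\in A_S$ has probability $e^{-w(S)}$, and given it, $A_S$ has the law of $(s+A)\cap S$. Since $I(A_S\ne\emptyset)=\int_SI(s\in A_S)|A_S|^{-1}ds$,

$$U(T)=\int_0^TE\,|A\cap[-s,T-s]|^{-1}ds\ge\kappa T.$$

The integrand is at most $U(1)$ for $1\le s\le T-1$, and each end piece contributes at most $U(1)$. Dominated convergence gives $U(T)/T\to\kappa$ and the linear bound.

Finally, $U(T)\le e^{w([0,T])}=e^{\sqrt{2T/\pi}}$, and $T=2\pi$ gives the upper bound on $\kappa$. The lower bound follows from Jensen's inequality and $E|A|=\int e^{-\sqrt{|s|/2\pi}}ds=8\pi$. ∎

We next study a Poisson process kept above a moving boundary. The use of the killed martingale and of Donsker's theorem follows Denisov et al. (2018, 2020); see Uchiyama (1980) for Brownian motion. We need a version in which many small boundary effects accumulate to a factor of order one.

Let $\Pi$ be a unit Poisson process, and let $W$ be one of

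$$W^+(t)=1+\Pi(t)-t,\qquad W^-(t)=t-\Pi(t).$$

For a Borel function $\psi:[0,\infty)\to(-\infty,\infty]$ put

$$\tau=\inf\{t:W(t)+\psi(t)<0\},\quad p(t)=P(\tau>t),\quad M(t)=E[W(t);\tau>t].$$

If $\psi=0$, optional stopping gives $M(t)\to W(0)-EW(\tau)=:m_\pm$. Here $m_+=1$. Also $m_-=1/2$, because by the classical ladder height formula the undershoot of $W^-$ is uniform on $(0,1)$.

For $\sigma\ge1$, call $\psi$ *$(\gamma,\sigma)$-small* if $\psi(t)\ge-\gamma\min(t,\sqrt t)$ for all $t$, and $\psi(t)\le\gamma\sqrt t$ for $t\ge\sigma$. For $0<\varepsilon<1/2$ put

$$t_j=(1+\varepsilon^2)^j,\qquad c_j=\sqrt{2/\pi}\,(t_j^{-1/2}-t_{j+1}^{-1/2}).$$

**Lemma 1.** *For each $\varepsilon$ there are $\gamma>0$ and $t_*\ge1$ such that the following hold for every $(\gamma,\sigma)$-small $\psi$ and all $t,t_j\ge t_*\sigma$.*

*(a) $E[W(t)^8\,|\,\tau>t]\le Ct^4$, with $C$ absolute.*

*(b) $|M(t)/(p(t)\sqrt{\pi t/2})-1|\le\varepsilon$.*

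*(c) There is $\vartheta_j$ between $\inf_{[t_j,t_{j+2}]}\psi$ and $1+\sup_{[t_j,t_{j+2}]}\psi$ such that*

$$|\log(M(t_{j+1})/M(t_j))-c_j\vartheta_j|\le\varepsilon c_j|\vartheta_j|.$$

*Proof.* Take $\gamma\le1/8$, so that $p(2)\ge c$. The Harris inequality for Poisson processes (Last and Penrose (2018), Chapter 20) says that two events monotone in the same direction are positively correlated. Hence for $t\ge1$,

$$P(W(t)\ge\sqrt t/2\mid\tau>t)\ge c.$$

With probability at least $c$, the process then stays above $W(t)-\sqrt t/4$ until time $3t$. Thus $p(2t)\ge cp(t)$.

Write $W(t)$ as the sum of its increments over the intervals $(2^{-i}t,2^{1-i}t]$, down to a time in $[1,2)$. The $i$th increment is independent of $\{\tau>2^{-i}t\}$. So for an even integer $q$,

$$\|W(t)I(\tau>t)\|_q\le C_q\sqrt t\,p(t)^{1/q}\sum_i2^{-i/2}c^{-i/q}.$$

The series converges for large $q$. This proves (a), for all $t\ge1$.

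For (b) and (c) it suffices to consider sequences with $\gamma\to0$ and $t/\sigma\to\infty$. Fix $\delta>0$. Along a subsequence, the law of $W(\delta t)/\sqrt{\delta t}$ given $\tau>\delta t$ converges to the law of some $Y_\delta\ge0$ with $EY_\delta\ge c$ and $EY_\delta^8\le C$. By the Markov property and Donsker's theorem, the law of $W(t)/\sqrt t$ given $\tau>t$ converges to that of a Brownian motion at time $1-\delta$, started at $\sqrt\delta Y_\delta$ and conditioned to stay positive.

By the reflection principle, this law tends to the Rayleigh law $xe^{-x^2/2}dx$ as $\delta\to0$, uniformly over such $Y_\delta$. So the conditional limit law is Rayleigh. Its mean is $\sqrt{\pi/2}$, and (b) follows using (a).

Brownian motion started from the Rayleigh law stays positive for time $\varepsilon^2$ with probability $(1+\varepsilon^2)^{-1/2}$. Together with (b), this gives

$$p(t_j)-p(t_{j+1})=(1+o(1))c_jM(t_j).$$

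By optional stopping,

$$M(t_{j+1})-M(t_j)=E[-W(\tau);\,t_j<\tau\le t_{j+1}].$$

Jumps have size one, so on this event $-W(\tau)$ lies in the range stated for $\vartheta_j$. Let $\vartheta_j$ be its conditional mean. Since $c_j\vartheta_j\to0$, (c) follows. ∎

Our boundaries will be random. Let $L^{-1}\le\lambda\le CL^{-3/4}$. Let $Z_1,Z_2,\dots$ be a list of at most $\lambda^2k$ independent variables with values in $(0,10k^{5/6}]\cup\{\infty\}$, having densities at most $C/k$ on the finite part. Let $\mathbf V(t)$ be the vector of all partial sums

$$\sum_{j\le m}\{I(Z_j\le t)-P(Z_j\le t)\},$$

with the maximum norm. Given a deterministic sequence $\iota\to0$, put

$$V^*(t)=\sup_{v\le t}\|\mathbf V(v)\|,\qquad\Omega(t)=\sup_{|v-t|\le\iota t}\|\mathbf V(v)-\mathbf V(t)\|.$$

**Lemma 2.** *(a) Let $V=\sup_{v\le v'\le t}\|\mathbf V(v')-\mathbf V(v)\|$, where $0\le v<t$. Then $EV^2\le C\lambda^2(t-v)$, and $Ee^{aV}\le8\exp\{Ca^2\lambda^2(t-v)\}$ for $0\le a\le1$.*

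*(b) Let $\Sigma=\sum_{t_j\le k}c_j\Sigma_j$, where $\Sigma_j$ is a function of the path of $\mathbf V$ on $[0,t_{j+3}]$, with bounded Lipschitz constant in the supremum norm. Then $Ee^{a(\Sigma-E\Sigma)}\to1$ for each real $a$.*

*Proof.* (a) Symmetrize with random signs $\epsilon_j$ and condition on the $Z_j$. Apply Lévy's inequality twice, first in the order of the list and then in the order of the values $Z_j$. For convex increasing $\varphi\ge0$ this gives

$$E\varphi(V)\le4E\varphi\Big(2\Big|\sum_j\epsilon_jI(v<Z_j\le t)\Big|\Big).$$

Both bounds follow.

(b) Replacing $Z_m$ by $\infty$ changes $\Sigma$ by at most $\zeta_m=C(1\vee Z_m)^{-1/2}$, and $E\zeta_m^2\le CL/k$. So the $m$th martingale difference of $\Sigma$ is bounded by $\zeta_m+E\zeta_m$. It follows that $1\le Ee^{a(\Sigma-E\Sigma)}\le\exp(C_a\lambda^2L)\to1$. ∎

By (a) and Markov's inequality, for each fixed $\gamma'>0$,

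$$P\{V^*(2t)>\gamma'\sqrt t\}\le8\exp\{-c\min(\sqrt t,\lambda^{-2})\}.\tag{4.1}$$

Now let $N\asymp k^{2/3}$ and $k^{1/3}\le N_1\le N$. Put $q_z(t)=t^2N^{-3/2}+2ztN^{-1/2}$. Let $\phi(t)=\Phi(\mathbf V(t))$, where $\Phi(0)=0$ and $\Phi$ has bounded Lipschitz constant. Let $\psi$ be a boundary determined by the $Z_j$ such that

$$|\psi(t)-\phi(t)|\le C\Omega(t)+Ct/\sqrt{N_1},\qquad t\le N_1.\tag{4.2}$$

Take $W$ independent of the $Z_j$. Write $\tilde P$ for probability given the $Z_j$, and $\mathcal E(t)=\{W+\psi\ge0\text{ on }[0,t]\}$.

**Lemma 3.** *(a) Suppose $E\phi(t)\le\mu\lambda\sqrt t$ for $L^4\le t\le N$, where $\mu$ is a real constant. For every $\mu'>\mu$, and uniformly in $0\le\zeta\le k$,*

$$\big\|\tilde P\{\mathcal E(N_1),\,|W(N)|\ge\zeta\sqrt N\}\big\|_4\le C(1+\zeta)^{-8}N_1^{-1/2+\mu'\lambda/\sqrt{2\pi}}.$$

*(b) Suppose $\lambda=O(1/L)$, $N_1=N$, and $L\,E\phi(t)/\sqrt t\to\mu$ uniformly for $L^4\le t\le N$. Suppose also that, for a fixed $z$,*

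$$|\psi(t)-q_z(t)|\le CV^*(2t)+o(1)(t^2N^{-3/2}+tN^{-1/2}),\qquad t\le k^{5/6}.\tag{4.3}$$

*Then, in mean square,*

$$\sqrt N\,\tilde P\{\mathcal E(k^{5/6})\}\to m_\pm u(z)\exp\Big(\frac{2\mu}{3\sqrt{2\pi}}\Big).$$

*Proof.* Fix $\varepsilon$ and take $\gamma,t_*$ from Lemma 1. Choose $\delta\le1/4$ so small that the last term of (4.2) is at most $\frac\gamma2\min(t,\sqrt t)$ on $[0,4\delta N_1]$. Let $t_{j_1}$ be the last grid point not exceeding $\delta N_1$. When applying Lemma 1, we replace $\psi$ by zero after time $4\delta N_1$.

Let $\Omega_j$ be the oscillation of $\mathbf V$ on $[t_{j-1},t_{j+3}]$, and put

$$\Sigma=\sum_{L^4\le t_j<t_{j_1}}c_j\phi(t_j),$$

$$R=\sum_{j<j_1}c_j\{\Omega_j+\varepsilon V^*(t_{j+3})\}+\sum_{t_j<L^4}c_jV^*(t_{j+3}).$$

Suppose that a $(\gamma,\sigma)$-small boundary agrees with $\psi$ on $[\sigma,4\delta N_1]$, and that $t_*\sigma\le t_{j_0}\le L^4$. Summing Lemma 1(c) and using (4.2), we obtain

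$$\Big|\log\frac{M(t_{j_1})}{M(t_{j_0})}-\Sigma\Big|\le C\big(R+\sqrt\delta+t_{j_0}^{-1/2}\big).\tag{4.4}$$

Lemma 2(a) gives $E\Omega_j\le C\varepsilon\lambda\sqrt{t_j}$. Hence

$$ER\le C\varepsilon\lambda L+o(1),\qquad\sum_{L^4\le t_j<t_{j_1}}c_j\sqrt{t_j}=\frac{\log N_1}{\sqrt{2\pi}}\{1+O(\varepsilon^2)+o(1)\}.\tag{4.5}$$

The constants in (4.4) and (4.5) do not depend on $\varepsilon$ or $\delta$. Lemma 2(b) applies to linear combinations of $\Sigma$ and $R$.

(a) Let $\sigma\ge1$ be the least power of two such that $|\phi(t)|+C\Omega(t)\le\gamma\sqrt t/2$ on $[\sigma,N]$. By (4.1), summed over dyadic $t$, all moments of $\sigma$ are bounded. The event $2t_*\sigma>L^4$ has probability smaller than any power of $1/k$, and may be ignored.

Raise $\psi$ to $+\infty$ on $[0,\sigma)$. The new boundary is $(\gamma,\sigma)$-small, and $\mathcal E(N_1)\subset\{\tau>t_{j_1}\}$. Let $t_{j_0}$ be the first grid point at or above $t_*\sigma$, so that $M(t_{j_0})\le C\sqrt\sigma$. Lemma 1(b) and (4.4) give

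$$p(t_{j_1})\le C\sqrt{\sigma/N_1}\,e^{\Sigma+CR}.$$

By Hölder's inequality, Lemma 2(b) and (4.5), the fourth norm of this bound is at most $CN_1^{-1/2+\mu'\lambda/\sqrt{2\pi}}$ when $\varepsilon$ is small enough. By Lemma 1(a) and independence of increments, $W(N)/\sqrt N$ has bounded eighth moment given $\tau>t_{j_1}$. This supplies the factor $(1+\zeta)^{-8}$.

(b) By (a) it suffices to prove convergence in probability. First,

$$\sup_{t\le k^{5/6}}V^*(2t)/\min(t,\sqrt t)\to0\quad\text{in probability}.\tag{4.6}$$

Indeed, with probability $1-O(\lambda)$ no $Z_j$ is below $2/\lambda$, and then $V^*(2t)\le C\lambda^2t$ for $t\le1/\lambda$. For larger $t$ use (4.1) on dyadic intervals.

So with probability tending to one the boundary is $(\gamma,1)$-small. For fixed $j_0$, we have $\psi(t)/t\to0$ uniformly on $(0,t_{j_0+1}]$. Hence $M(t_{j_0})$ converges to its value for the zero boundary, which is close to $m_\pm$ when $j_0$ is large.

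Since $\log N\sim2L/3$, (4.4), (4.5) and Lemma 2(b) now show that, with probability tending to one, $M(t_{j_1})$ is as close as we please to $m_\pm\exp(2\mu/(3\sqrt{2\pi}))$. For this we choose $\varepsilon$ small, and then $\delta$ small and $j_0$ large.

Write $t_{j_1}=\delta'N$, so that $\delta/2\le\delta'\le\delta$. By (4.3) and (4.6), $\psi(Nt)/\sqrt N\to t^2+2zt$ locally uniformly, and it exceeds $t^2/2$ for all large $t\le k^{5/6}/N$. Apply Donsker's theorem on bounded intervals and Kolmogorov's maximal inequality beyond them. The probability of surviving from position $x\sqrt N$ at time $\delta'N$ is then

$$\Xi(x+\delta'^2+2z\delta',\,z+\delta')+o(1),$$

uniformly in $x$.

Since $\Xi$ is monotone in its second argument and $u$ is continuous, $\Xi(x,z')/x\to u(z)$ as $x\downarrow0$ and $z'\to z$. Also $\Xi(x,z')\le Cx^+$ for bounded $z'$. Given $\tau>t_{j_1}$, the variable $W(t_{j_1})/\sqrt{t_{j_1}}$ has bounded eighth moment, mean at least $1/2$, and negative part at most $C\sqrt\delta+o(1)$. Therefore

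$$\sqrt N\,\tilde P\{\mathcal E(k^{5/6})\}=(u(z)+\eta)M(t_{j_1}),$$

where $\eta\to0$ as $k\to\infty$ and then $\delta\to0$. This proves (b). ∎

**4.2 A Block of Bundles.** Fix $T\ge1$. Let $k,\ell\to\infty$ with $\ell=O(k/L^2)$. Let $X_j$, $1\le j\le k+T\ell$, be independent with laws $G(\cdot|y_j)$, where $\max_j|y_j-y_0|\to0$. For $0\le s\le T$ consider one of the families

$$K_s=\{[s\ell]+1,\dots,[s\ell]+k\}\quad(\text{sliding},\ \chi=2),$$

$$K_s=\{1,\dots,k+[s\ell]\}\quad(\text{growing},\ \chi=1).$$

Let $\bar x_s$ maximize $H_s(x)=\sum_{j\in K_s}h(x,y_j)$. With $\theta$ and $h_{xx}$ evaluated at $y_0$, put

$$g=G_x(x^0(y_0)|y_0),\qquad d=\Big(\frac{4\theta}{kh_{xx}^2}\Big)^{1/3},\qquad N=kgd.$$

Assume that, for finite $\alpha$ and $\beta$,

$$\frac{8\chi}{9\pi}\frac{\ell L^2}k\to\alpha,\qquad\frac{\bar x_s-\bar x_0}d\to\beta s\ \text{ uniformly in }s.\tag{4.7}$$

Write $\mathcal N(F)=\{r(K_s):s\in F\}$ and $\mathcal N=\mathcal N([0,T])$. Let $F_\eta=\eta\mathbb Z\cap[0,T]$.

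**Proposition 2.** *(a) For $\zeta\ge0$,*

$$E\#\{i\in\mathcal N:|X_i-\bar x_0|\ge\zeta d\}\le C(1+\zeta)^{-5}+Ck^{-2}.$$

*(b) If finite sets $J_k\subset[0,T]$ converge to a finite set $J$, then*

$$P\{|\mathcal N(J_k)|=1\}\to e^{-\sqrt\alpha\,w(J)}\rho(|\beta|\operatorname{diam}J).$$

*(c) $E|\mathcal N|$ converges to a limit $\mathcal D_T(\alpha,|\beta|)$, and*

$$\lim_{\eta\to0}\limsup_kE\{|\mathcal N|-|\mathcal N(F_\eta)|\}=0.$$

*Moreover $\mathcal D_T(\alpha,|\beta|)/T\to\Gamma(\alpha,|\beta|)$ as $T\to\infty$, and $\mathcal D_T(0,|\beta|)=1+\kappa_0|\beta|T$.*

*(d) Let $Q$ consist of $[mk/L^2]$ indices common to all $K_s$, where $1\le m\le L^{1/2}$. Let $\mathcal N'$ be the set $\mathcal N$ computed after the strengths in $Q$ are independently resampled. Then*

$$E|(\mathcal N\cap\mathcal N')\setminus Q|\le Ce^{-c\sqrt m}.$$

The constants in (a) and (d) depend only on $G$, $T$ and bounds for the two ratios in (4.7).

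*Proof. Step 1: localization.* By [A2] and [A3],

$$H_s(\bar x_s)-H_s(x)\ge ck\min\{(x-\bar x_s)^2,1\}.$$

Two bounds hold outside an event of probability $O(k^{-3})$. Hoeffding's inequality on a grid gives $|S_{K_s}(x)-H_s(x)/x|\le\sqrt kL$ for all $s$ and $x$. Rosenthal's inequality gives $\sum_jX_jI(X_j>x_*)\le k\theta/2$ for a large constant $x_*$.

When both hold, every critical strength is within $k^{-1/5}$ of $\bar x_0$. The exceptional event contributes $O(k^{-2})$ to any expected count. The same reasoning applies if one strength is fixed at a bounded value.

*Step 2: representation.* Fix $i$ and condition on $X_i=x=\bar x_0+zd$, where $|zd|\le k^{-1/5}$. Call the other indices common to all $K_s$ the *core*, and the remaining ones the *fringe*. If $i\in K_s$, then $i=r(K_s)$ exactly when

$$\Delta_s(x'):=S_{K_s}(x)-S_{K_s}(x')+S_{K_s}(x)(x/x'-1)\ge0\quad\text{for all }x'>0.$$

On each side of $x$ write $x'=x\pm t/(kg)$. By Step 1 only $t\le Ck^{4/5}$ matters. We may use versions that are right-continuous in $t$.

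Consider the two processes that count core strengths between $x$ and $x'$. Use the filtration that knows at time zero the fringe and the signs of all $X_j-x$, and then explores outward from $x$. The two compensators $\Lambda^\pm$ have derivatives

$$\frac1{kg}\sum_{j\in\rm core}I(X_j\ge x')\frac{G_x(x'|y_j)}{1-G(x'|y_j)},\qquad\frac1{kg}\sum_{j\in\rm core}I(X_j\le x')\frac{G_x(x'|y_j)}{G(x'|y_j)}.$$

Uniformly for $t\le2k^{5/6}$, their means are $1+o(1)$. Outside probability $O(k^{-3})$, they are within $Ck^{-1/2}L$ of their means, again by Hoeffding's inequality on a grid.

Counting processes with continuous compensators and no common jumps become independent unit Poisson processes when run on the clocks of their compensators (Meyer's theorem; see Brown and Nair (1988)). The probability space is extended to continue them to infinite time. Applying this conditionally on the information at time zero, we write the core counts as $\Pi^\pm(\Lambda^\pm(t))$. Here $\Pi^+$, $\Pi^-$ and the fringe are independent.

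For a fringe index $j$, put $Z_j^\pm=kg|X_j-x|$ if $X_j$ is on side $\pm$ and this value is at most $10k^{5/6}$. Otherwise put $Z_j^\pm=\infty$. Define

$$V_s^\pm(t)=\pm\sum_{j\in K_s\cap\,\rm fringe}\{I(Z_j^\pm\le t)-P(Z_j^\pm\le t)\}.$$

This is a difference of two coordinates of $\mathbf V^\pm(t)$, and we may take $\lambda=C/L$.

Center the counts in $\Delta_s$. The result is

$$\Delta_s(x')=W^\pm(\Lambda^\pm(t))+V_s^\pm(t)+\frac{H_s(x)-H_s(x')}{x'}+O(tk^{-1/2}L).$$

Filament $i$ itself supplies the initial value $1$ of $W^+$. The error term is $o(t/\sqrt N)$. Since $k|h_{xx}|d^2/(2x^0)=\sqrt N$, Taylor's formula turns the third term into $q_{\pm(z-\beta s)}(t)$, up to the error displayed below.

Now use $\Lambda^\pm$ as the time variable, and call it $t$ again. There is a deterministic $\iota\to0$ such that, outside probability $O(k^{-3})$, for all $s$ with $i\in K_s$ and all $t\le k^{5/6}$,

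$$|\Delta_s^\pm(t)-W^\pm(t)-V_s^\pm(t)-q_{\pm(z-\beta s)}(t)|\le e^\pm(t),\tag{4.8}$$

where

$$e^\pm(t)=C\Omega^\pm(t)+\iota\{t^2N^{-3/2}+(1+|z|)tN^{-1/2}\}.$$

*Step 3: parts (a) and (d).* Put $N_1=N/(1+|z|)^2$, so that $N_1\ge ck^{2/5}$. If $i\in\mathcal N$, then (4.8) shows that $\mathcal E(N_1)$ occurs on both sides, with

$$\phi=\max_sV_s^\pm,\qquad\psi=\phi+C\Omega^\pm+Ct/\sqrt{N_1}.$$

On the side where the linear drift is negative, we also need $W(N)\ge(|z|-C)\sqrt N$, unless $V^*(2N)>\sqrt N$. The latter event is negligible by (4.1).

The two sides are independent given the fringe, and $E\phi(t)\le C\lambda\sqrt t$. Lemma 3(a) and Hölder's inequality give

$$P(i\in\mathcal N\mid X_i=\bar x_0+zd)\le C(1+|z|)^{-6}/N.\tag{4.9}$$

The exceptional probabilities are absorbed, since $|z|\le Ck^{2/15}$.

There are $(1+o(1))k$ indices, and each $X_i$ has density $(1+o(1))g$ in this range. So summing over $i$ and integrating over $x$ amounts to integrating against $(1+o(1))N\,dz$. This proves (a). It also shows that indices not common to all $K_s$ contribute only $O(\ell/k)$ to $E|\mathcal N|$.

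For (d), move $Q$ and its resampled copy $Q'$ into the fringe, and take $\lambda=C\sqrt m/L$. Let $V_Q$ and $V_{Q'}$ be their signed centered counts. Then (4.8) holds for both samples with the same $W^\pm$, once $V_Q$ or $V_{Q'}$ is added to $V_s$. If $i\in\mathcal N\cap\mathcal N'$, the preceding argument applies with

$$\phi=\max_sV_s+\min(V_Q,V_{Q'}).$$

For $L^4\le t\le N$, comparison of second and fourth moments gives

$$E\min(V_Q,V_{Q'})=-\tfrac12E|V_Q-V_{Q'}|\le-c\sqrt{mt}/L.$$

Also $E\max_sV_s\le C\sqrt t/L$. So $E\phi(t)\le-c\lambda\sqrt t$ when $m$ exceeds a constant. Lemma 3(a) then multiplies the bound (4.9) by $N_1^{-c\lambda}\le e^{-c'\sqrt m}$, and (d) follows. For bounded $m$, (d) follows from (a).

*Step 4: parts (b) and (c).* Fix $z$, and let $i$ be common to all $K_s$. For $\eta\ge0$ put

$$\omega^\pm(t)=\sup_{|s-s'|\le\eta}|V_s^\pm(t)-V_{s'}^\pm(t)|.$$

Define two events, in which the inequalities are required on both sides and for all $t\le k^{5/6}$:

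$$\underline{\mathcal E}_s=\{W^\pm+V_s^\pm+q_{\pm(z-\beta s)}-e^\pm\ge0\},$$

$$\overline{\mathcal E}_s=\{W^\pm+V_s^\pm+\omega^\pm+q_{\pm(z-\beta s)+|\beta|\eta}+e^\pm\ge0\}.$$

By (4.8), up to probability $O(k^{-3})$,

$$\underline{\mathcal E}_s\subset\{i=r(K_s)\}\subset\overline{\mathcal E}_{s'}\qquad\text{whenever }|s-s'|\le\eta.\tag{4.10}$$

For a finite set $J$, the event $\bigcap_J\overline{\mathcal E}_s$ is on each side of the form $\mathcal E(k^{5/6})$. Its boundary satisfies (4.2) and (4.3), with $\phi=\min_JV_s^\pm+\omega^\pm$ and with $z$ replaced by

$$z^\pm=\min_{s\in J}\{\pm(z-\beta s)\}+|\beta|\eta.$$

For $L^4\le t\le N$, the process $s\mapsto L(V_s(t)-V_0(t))/\sqrt t$ has independent increments, whose summands are bounded by $1/L$. Its variance is $\chi s\ell L^2/k+o(1)$. By Donsker's theorem and (4.7), it converges to $\sqrt{9\pi\alpha/8}\,B$, and its supremum has bounded second moment. Since $EV_0(t)=0$, Lemma 3(b) applies with

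$$\mu=\sqrt{9\pi\alpha/8}\,\{\omega_\eta-w(J)\},\qquad\omega_\eta=E\sup_{s,s'\in[0,T],\,|s-s'|\le\eta}|B(s)-B(s')|.$$

Multiplying the two sides, we get

$$N\,P\Big(\bigcap_J\overline{\mathcal E}_s\Big)\to\tfrac12u(z^+)u(z^-)\,e^{\sqrt\alpha\{\omega_\eta-w(J)\}}.\tag{4.11}$$

The events $\underline{\mathcal E}_s$ satisfy (4.11) with $\eta=0$. The argument is unchanged if $J$ is replaced by sets $J_k\to J$. Take $\eta=0$ in (4.10) and integrate over $z$, using (4.9) for domination. This proves (b).

For (c), put

$$I^\eta=\{s\in[0,T]:\ z+v'-|\beta|\eta\le\beta s\le z-v+|\beta|\eta\}.$$

Then $u(z^+)u(z^-)=\iint I(J\subset I^\eta)\,du(v)\,du(v')$. Also $\sqrt\alpha\,w(J)=w(\alpha J)$. So inclusion-exclusion in (4.11) gives

$$N\,P\Big(\bigcup_{F_\eta}\overline{\mathcal E}_s\Big)\to\frac{e^{\sqrt\alpha\,\omega_\eta}}2\iint U(\alpha(F_\eta\cap I^\eta))\,du(v)\,du(v').$$

For $\bigcup_{F_\eta}\underline{\mathcal E}_s$ the same formula holds with $I^0$ in place of $I^\eta$ and without the exponential factor.

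Let $\eta\to0$. Then $\omega_\eta\to0$, the measure $du$ has no atoms, and the integrands are bounded and supported on a set of finite measure. By Proposition 1, both limits converge to $\frac12\iint U(\alpha I^0)\,du\,du$.

By (4.10), the events $\{i\in\mathcal N(F_\eta)\}$ and $\{i\in\mathcal N\}$ lie between the two unions. Integration over $z$ proves the first two assertions of (c), with

$$\mathcal D_T=\tfrac12\iiint U(\alpha I^0)\,dz\,du(v)\,du(v').$$

Put $l=-v-v'$; only $l>0$ contributes. If $\beta=0$, the integral over $z$ equals $lU(\alpha T)$, so $\mathcal D_T=U(\alpha T)$. If $\beta\ne0$, that integral lies between the two numbers $(|\beta|T\pm l)U(\alpha l/|\beta|)$. If $\alpha=0$, it equals $|\beta|T+l$. Integrating against $\nu$ gives the remaining assertions. ∎

**4.3 Proof of Theorem 1.** Condition on the $Y_i$, and label the observations in increasing order of $Y$. The strengths are then independent with laws $G(\cdot|Y_{(j)})$ (Bhattacharya (1974)). As $y$ crosses $\mathcal C$, the nearest neighbor sets run through the windows $\{j+1,\dots,j+k\}$, $0\le j\le n-k$. The changes occur at the midpoints $(Y_{(j)}+Y_{(j+k)})/2$.

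Let $m_n\le k$ satisfy $m_n/\log n\to\infty$. By Bernstein's inequality, outside probability $O(n^{-2})$,

$$Y_{(j+m)}-Y_{(j)}=\frac{(1+o(1))m}{nf(Y_{(j)})}\qquad\text{uniformly in }j\text{ and }m_n\le m\le k,\tag{4.12}$$

and the empirical distribution function of $Y$ converges uniformly. We work on this event. Since $D_n\le n$, its complement is also negligible in Theorem 2.

Let $\bar x_{(j)}$ maximize $\sum h(\cdot,Y_{(i)})$ over window $j$. Passing to the next window changes the derivative of this sum at $\bar x_{(j)}$ by

$$h_x(\bar x_{(j)},Y_{(j+k+1)})-h_x(\bar x_{(j)},Y_{(j+1)})=(h_{xy}+o(1))k/(nf).$$

The second derivative of the sum is $k(h_{xx}+o(1))$, and $dx^0/dy=-h_{xy}/h_{xx}$. Hence, uniformly in $j$,

$$\bar x_{(j+1)}-\bar x_{(j)}=\frac{dx^0/dy+o(1)}{nf},\tag{4.13}$$

with the right side evaluated at $Y_{(j+1)}$. If $x^0$ is constant, then $\bar x_{(j)}=x^0$ exactly.

Take $\ell=nf(y_0)\delta_n$ and $m_n=o(\ell)$. By (4.12), the window at $y_0+s\delta_n$ is the window at $y_0$ shifted by $(s+o(1))\ell$ places. By (4.13), condition (4.7) holds with the given $\alpha$ and with $\pm\beta$. Proposition 2(b) proves the theorem. ∎

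**4.4 Proof of Theorem 2.** Let $\ell=[k/L^2]$ if $x^0$ is constant, and $\ell=[\min(k/L^2,nk^{-1/3})]$ otherwise. Passing to a subsequence, we may assume that

$$\ell a_n(y)/(nf(y))\to\alpha,\qquad\ell b_n(y)/(nf(y))\to\beta(y)$$

uniformly in $y$. Here $\beta(\cdot)$ is continuous, and $\alpha$ and $\beta(\cdot)$ do not both vanish identically. By homogeneity,

$$\int\Gamma(a_n,b_n)\,dy\sim\frac n\ell\,\bar\Gamma,\qquad\bar\Gamma=\int\Gamma(\alpha,\beta(y))f(y)\,dy>0.$$

Divide the windows into successive *unit blocks* of $\ell$ windows, with sets of critical filaments $\mathcal N_1,\mathcal N_2,\dots$. For an integer $T$, group these into *long blocks* of $T$ unit blocks. Let $D^{(T)}$ be the sum, over the long blocks, of their numbers of critical filaments. Clearly $D_n\le D^{(T)}$.

*The sum over blocks.* By Proposition 2(a), (c) and dominated convergence,

$$\frac\ell nED^{(T)}\to\frac1T\int\mathcal D_T(\alpha,\beta(y))f(y)\,dy.\tag{4.14}$$

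Since $\mathcal D_T\le T\mathcal D_1$, the right side tends to $\bar\Gamma$ as $T\to\infty$.

By Proposition 2(c), replacing each block count by its count on the grid $F_\eta$ changes $\ell D^{(T)}/n$ by an amount whose mean is arbitrarily small for small $\eta$. The grid counts are bounded, and each is independent of all but $O(k/\ell)$ of the others. Their sum has variance $O(nk/\ell^2)=o(n^2/\ell^2)$. So $\ell D^{(T)}/n$ converges in mean to the limit in (4.14).

*Repeated filaments.* It remains to show that

$$\lim_{T\to\infty}\limsup_n\frac\ell nE(D^{(T)}-D_n)=0.\tag{4.15}$$

The difference is at most the sum of $|\mathcal N_a\cap\mathcal N_{a'}|$ over pairs of unit blocks in different long blocks. Put $\Theta_m=\max_aE|\mathcal N_a\cap\mathcal N_{a+m}|$. Then

$$\frac\ell nE(D^{(T)}-D_n)\le\frac CT\sum_{1\le m\le k/\ell+1}\min(m,T)\Theta_m.\tag{4.16}$$

Suppose first that $\alpha>0$, so that $\ell\asymp k/L^2$. For $m$ larger than a constant, choose a set $Q$ of $[\min(cm,L^{1/2})k/L^2]$ indices that belong to every window of block $a+m$ and to no window of block $a$. Let $\mathcal G$ be generated by the strengths outside $Q$. Then $\mathcal N_a$ is $\mathcal G$-measurable and disjoint from $Q$. By the Cauchy–Schwarz inequality,

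$$\begin{aligned}E|\mathcal N_a\cap\mathcal N_{a+m}|&=\sum_{i\notin Q}E\big[I(i\in\mathcal N_a)P(i\in\mathcal N_{a+m}|\mathcal G)\big]\\&\le(E|\mathcal N_a|)^{1/2}\big(E|(\mathcal N_{a+m}\cap\mathcal N'_{a+m})\setminus Q|\big)^{1/2}.\end{aligned}$$

Proposition 2(a), (d) therefore gives, for all $m\ge1$,

$$\Theta_m\le Ce^{-c\sqrt m}+Ce^{-cL^{1/4}}.\tag{4.17}$$

The sum in (4.16) has $O(L^2)$ terms, so the right side is at most $C/T+o(1)$.

Suppose next that $\alpha=0$, so that $\ell\sim nk^{-1/3}$. Fix $\varepsilon>0$, and set aside the long blocks that start where $|dx^0/dy|<\varepsilon$. By the last formula in Proposition 2(c), they contribute at most $C\varepsilon+1/T+o(1)$ to $\ell ED^{(T)}/n$.

Among the remaining blocks, (4.13) shows that unit blocks $m\le k/\ell+1$ apart have maximizers $\bar x$ at distance at least $c\varepsilon mk^{-1/3}$. A filament critical in both is at least half that distance from one of the two maximizers. By Proposition 2(a), the expected overlap is at most $C_\varepsilon m^{-5}+Ck^{-2}$. So these blocks contribute at most $C_\varepsilon/T+o(1)$ in (4.16). Let $T\to\infty$ and then $\varepsilon\to0$.

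This proves (4.15), and hence the theorem. Corollary 1 follows from the homogeneity and continuity of $\Gamma$. ∎

**4.5 Proof of Theorem 3.** Label the observations by distance from $y_0$, with concomitants $Y_{n1},Y_{n2},\dots$. Given the distances, the signs of $Y_{nj}-y_0$ are independent, with means $O(|Y_{nj}-y_0|)$ by [A1]. Bernstein's and Hoeffding's inequalities show that, outside probability $O(n^{-2})$, for all $\log^2n\le k\le2k_n$,

$$|Y_{nk}-y_0|\le\frac{Ck}n,\qquad\Big|\sum_{j\le k}(Y_{nj}-y_0)\Big|\le C\Big(\frac{k^3}{n^2}+\frac kn\sqrt{k\log n}\Big).$$

Condition on such concomitants. We have $h_x(x^0(y_0),y)=h_{xy}(y-y_0)+O((y-y_0)^2)$. So the maximizer of $\sum_{j\le k}h(\cdot,Y_{nj})$ differs from $x^0(y_0)$ by

$$O\big(k^2/n^2+\sqrt{k\log n}/n\big)=o(k^{-1/3}).$$

Thus $\beta=0$ in every growing block.

Divide the values of $k$ into unit blocks, the block starting at $k$ having length $[9\pi k/(8\log^2k)]$. Then $\alpha=1$. The number of unit blocks up to $k_n$ is asymptotic to

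$$\int_2^{k_n}\frac{8\log^2k}{9\pi k}\,dk\sim\frac8{27\pi}\log^3k_n.$$

The values $k\le\log^2n$ give at most $\log^2n$ critical filaments. By Proposition 2(a), the values from there up to $\exp\sqrt{\log n}$ give $O(\log^{3/2}n)$ in expectation. We discard both ranges.

Form long blocks and $D^{(T)}$ as before. Each long block has expected count $U(T)+o(1)$, and $U(T)/T\to\kappa$.

The proof of (4.17) applies again, with $L$ taken at the later block. Indeed, at least $c\min(m,L^{1/2})k/L^2$ of the indices common to its bundles are unused by a block $m\ge2$ places earlier. Now $L\ge\sqrt{\log n}$, and there are $O(\log^3n)$ values of $m$. So repeated filaments change the expected total by at most $(C/T+o(1))\log^3n$.

It remains to show that the sum of the bounded grid counts is concentrated. Consider long blocks starting at $k$ and at $k'>k\log^3n$. Resample the first $2k$ strengths. We claim that the critical filament of any given bundle in the later block is unchanged with probability $1-o(1)$, uniformly.

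To see this, list the $2k$ original strengths, then the rest of that bundle, and then the $2k$ new strengths in their original order. This is a sliding block with $\ell=2k=o(k'/\log^2k')$, and $H_s$ does not depend on $s$. So $\alpha=\beta=0$, and Proposition 2(b) with $J=\{0,1\}$ proves the claim.

The resampled grid count is independent of the earlier block. Hence the two original grid counts have covariance $o(1)$. Pairs of blocks with $1\le k'/k\le\log^3n$ form a fraction $O(\log\log n/\log n)$ of all pairs. The variance of the sum is therefore $o(\log^6n)$. Letting $\eta\to0$ and then $T\to\infty$ proves the theorem.

For Corollary 2, use the same proof with all $y_j$ equal and $k_n=n$. The upper restriction on $k_n$ served only to make the $y_j$ converge and to give $\beta=0$, and both properties are now automatic. ∎
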